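# Optimal Certificates of Epistemic Error from Multitask Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic error of a probabilistic predictor on a task is its total variation distance from that task's data distribution. An epistemic error bound gives a margin that this error exceeds on at most a fraction $\delta$ of tasks. We determine how tightly such a margin can be certified from $n$ source tasks with $m$ data points each, under no assumption on the task distribution. Our upper and lower bounds match up to universal constants for every individual predictor, jointly in $n$, $m$ and $\delta$. For a worst-case predictor on $k$ outcomes and fixed $\delta$, the unavoidable slack is $\sqrt k/m+\sqrt{k/(m\log(kn))}$, capped at one. Thus order $\sqrt k$ points per task suffice when tasks are sufficiently numerous, although measuring the error on any one task takes order $k/\log k$ points. The optimal certificate continues the heat flow to complex time, where a dispersive estimate controls its growth. As corollaries, we obtain the optimal slack under distribution shift and the instance-optimal high-confidence rate for estimating a single total variation distance.

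## 1 INTRODUCTION

An uncertainty-aware learner reports a predictive distribution $P$. Even the best prediction incurs loss when outcomes are noisy, so loss alone does not tell the learner how much it has left to learn. Sloman et al. (2025) propose to measure the *epistemic error* $\mathbf e=\mathrm{d_{TV}}(P,Q)$, where $Q$ is the data distribution of a randomly drawn task. They seek *epistemic error bounds*: margins that $\mathbf e$ exceeds with probability at most $\delta$.

There are two obstacles to using the bound they propose. As they note, its terms are unavailable to the learner. In addition, its tail estimate, which is based on the variance of event probabilities across tasks, does not hold in general (Remark 1). This leaves a basic question open: *which epistemic error bounds can a learner establish from its data?*

Averaging a held-out loss does not answer this question. The error on a task is never observed. It is a nonsmooth function of a high-dimensional distribution from which the learner has only a few points, and the object of interest is its upper tail across tasks.

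Our main contribution is to answer the question up to universal constants for every predictor (Theorem 1). We call a data-dependent margin a *certificate*. Its *slack* is the amount by which it may overshoot the true margin at a stricter level, say $\delta/2$. Write $\ell=\log(2/\delta)$. On $k$ outcomes, once $n\gtrsim1/\delta$, the optimal slack for the hardest predictor is

$$
\min\left\{1,\ \frac{\sqrt{(k+\ell)\ell}}{m}+\sqrt{\frac{k+\ell}{m\,[\log(e+k/\ell)+(\log n)/\ell]}}\right\}.\tag{1}
$$

The first summand persists with infinitely many tasks. The second gives the rate at which additional tasks substitute for data within tasks.

*Example.* A model predicts the distribution of $k$ diagnosis codes at a hospital. An auditor has $m$ records from each of $n$ hospitals and wants a guarantee that covers 95% of hospitals. (Q1) Can she make up for short records by enrolling more hospitals? (Q2) What does it cost to cover a deployment population in which some types of hospital are up to $\beta$ times more common?

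For (Q1), polynomially many hospitals in $k$ improve on hospital-by-hospital estimation by only a constant factor. Exponentially many reduce the records needed per hospital from order $k/\log k$ to order $\sqrt k$, and no number of hospitals reduces it further. For (Q2), the minimum number of hospitals grows by a factor $\beta$, and $\ell$ increases by $\log\beta$.

**Structure of the paper.** Section 2 describes the setting and Section 3 defines certificates. Section 4 states the general result and its main ingredients. Section 5 specializes it, and Section 6 discusses limitations. All proofs are in Appendix B.

**Earlier work.** Three lines of work come closest to our question.

**Distance estimation** concerns one task. Valiant and Valiant (2011) found the threshold $k/\log k$. Jiao et al. (2018) obtained the rate $\sum_x\min\{p_x,\sqrt{p_x/(m\log m)}\}$ for a known reference with masses $p_x$, under conditions relating $m$, $k$ and the reference.

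**Learning populations of parameters** concerns many tasks with two outcomes. Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/m$ and $1/\sqrt{m\log n}$.

**Higher-order calibration** uses repeated labels to identify epistemic uncertainty (Johnson et al., 2024; Ahdritz et al., 2025). The general guarantee of Ahdritz et al. decays as $m^{-1/2}$, with a factor depending on $k$.

To our knowledge, the joint dependence on $k$, $n$ and $m$ was not previously known, even for fixed $\delta$. Appendix A discusses further connections.

## 2 PROBLEM FORMULATION

The sample space $X$ is a standard Borel space with at least two points. The predictor $P$ is a known distribution on $X$. It may be the output of any learning procedure, provided it was trained on data independent of the data used below. We write $p_x$ for the masses of its atoms and $p_{\mathrm c}=1-\sum_xp_x$ for its nonatomic mass.

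**Multitask data.** A *task* is a distribution $Q$ on $X$, and a *task distribution* $\mathcal Q$ is a distribution over tasks. We draw $n$ tasks independently from $\mathcal Q$ and observe $m$ independent points from each. We allow $n=\infty$, which means that the law $\int Q^{\otimes m}\,d\mathcal Q$ is known exactly. Nothing is assumed about $\mathcal Q$.

**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences; numbered constants are fixed. The symbols $\lesssim$ and $\asymp$ hide only universal constants. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$.

**Definition 1** (Epistemic error and margin). The epistemic error on $Q$ is $\mathbf e(Q)=\mathrm{d_{TV}}(P,Q)$. The true margin at level $\delta$ is
$$\alpha_\delta(\mathcal Q)=\min\{\alpha\ge0:\mathcal Q(\mathbf e>\alpha)\le\delta\}.$$

**Remark 1.** Theorem 1 of Sloman et al. (2025) asserts that $\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le\mathcal V/\alpha^2$. Here $\mathcal V=\sup_A\operatorname{Var}Q(A)$, and $\mathcal B,\mathcal C,\mathcal D$ vanish when $P=\mathbb EQ$ and there is no shift.

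Let $P$ be uniform on three points and let $Q$ be a uniformly random point mass. Every event other than $\emptyset$ and $X$ has variance $2/9$, and $\mathbf e=2/3$ surely. At $\alpha=2/3$ the assertion reads $1\le1/2$. Its proof applies Chebyshev's inequality to a fixed event and then substitutes an event that depends on $Q$. We use their definition of epistemic error, but none of their bounds.

## 3 EPISTEMIC ERROR CERTIFICATES

Fix a level $0<\delta\le1/2$ and a tolerance $0<\eta\le\delta/2$. The choice $\eta=\delta/2$ gives the setting of the introduction.

**Definition 2** (Certificate and slack). A certificate with slack $s$ is a possibly randomized function $\widehat\alpha$ of the data such that, for every $\mathcal Q$,
$$\Pr\big(\alpha_\delta(\mathcal Q)\le\widehat\alpha\le\alpha_{\delta-\eta}(\mathcal Q)+s\big)\ge9/10.$$
The optimal slack $s^\star=s^\star(P;n,m,\delta,\eta)$ is the infimum of achievable slacks.

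The left inequality says that $\mathcal Q(\mathbf e>\widehat\alpha)\le\delta$, so $\widehat\alpha$ gives a true epistemic error bound. The right inequality says that this bound is nearly the best one. The certificate $\widehat\alpha=1$ shows that $s^\star\le1$. A positive tolerance is needed with finitely many tasks, as the next result shows.

**Proposition 1** (A minimum number of tasks is necessary). *If $n\le\delta/(16\eta^2)$, then $s^\star\ge1/2$ for every $P$ and $m$.*

## 4 GENERAL RESULT

Put
$$\ell=\log(1/\eta),\qquad L=\min\{m,\log n\},\qquad\Lambda=1+L/\ell,\qquad\varepsilon_0=\sqrt{\ell/(m\Lambda)}.$$

**Definition 3** (Resolution). The resolution of $P$ is the solution $\varepsilon>0$ of
$$\varepsilon=\varepsilon_0+p_{\mathrm c}+\sum_xb(p_x),\tag{2}$$
where
$$b(p)=\min\Big\{p,\sqrt{\frac{p}{m\lambda(p)}}\Big\},\qquad\lambda(p)=\Lambda+\log_+z(p),\qquad z(p)=\frac{m\varepsilon^2}{\ell^2p}.$$

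The right side of (2) is continuous and nonincreasing in $\varepsilon$, with values in $[\varepsilon_0,\varepsilon_0+1]$. The solution therefore exists and is unique.

**Theorem 1** (The optimal slack is the resolution). *There is a universal constant $C_0$ such that, for every $P,m,\delta,\eta$ and every $C_0\delta/\eta^2\le n\le\infty$,*
$$s^\star(P;n,m,\delta,\eta)\asymp\min\{1,\varepsilon\}.$$

The quantity $m\lambda(p)$ is the effective sample size for an outcome of predicted probability $p$. Pooling across tasks contributes $\Lambda$ to the multiplier, and pooling across outcomes within a task contributes $\log_+z(p)$.

**Outline of results.** Section 4.1 converts the data of a task into Gaussian observations with noise variance $1/m$. A plug-in statistic would have accuracy $O(\varepsilon)$ if this variance were $1/(m\Lambda)$. Section 4.2 shows that tail probabilities of the statistic at that smaller variance can be estimated by averaging over tasks. Section 4.3 supplies the tools for the matching lower bound.

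### 4.1 One Task at a Time

Write $a_x=\sqrt{Q(\{x\})}$, and let the $W_x$ be independent standard Gaussians.

**Lemma 1** (Counts can be turned into folded Gaussians). *Let $A\subset X$ be finite. There is a randomized function of $m$ points from $Q$, not depending on $Q$, whose output can be coupled to equal*
$$Y=\big(|a_x+W_x/\sqrt m|\big)_{x\in A}$$
*with probability at least $1-e^{-m/6}$.*

Let $f_p(y)=(p-y^2)_+$. The contribution of atom $x$ to $\mathbf e(Q)$ is $f_{p_x}(a_x)$.

**Lemma 2** (Accuracy depends on the noise variance). *Let $\varepsilon$ solve (2), for any value of $\Lambda\ge1$. There are disjoint finite sets of atoms $A_1,A_2$ and even functions $g_x$, none depending on $Q$, with the following properties. First, $\sum_{x\in A_2}\sqrt{p_x}\le\varepsilon\sqrt{2m\Lambda}$. Second, put*
$$Z=\sum_{x\in A_1}g_x(Y_x),\qquad F(y)=\sum_{x\in A_2}f_{p_x}(y_x),\qquad\widehat{\mathbf e}_t=Z+F(a+\sqrt t\,W).$$
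*For every $Q$ and every $t\ge1/(m\Lambda)$,*
$$\Pr\big(|\widehat{\mathbf e}_t-\mathbf e(Q)|>r(t)\big)\le\eta/50,\qquad r(t):=C_1\varepsilon\sqrt{m\Lambda t}.$$

The statistic $\widehat{\mathbf e}_{1/m}=Z+F(Y)$ is observable. Its accuracy falls short of Theorem 1 by a factor $\sqrt\Lambda$.

### 4.2 Pooling Across Tasks

For complex $t$ with $\operatorname{Re}t>0$, let $H_t$ denote convolution in every coordinate with $\gamma_t(u)=(2\pi t)^{-1/2}e^{-u^2/(2t)}$. For real $t$, $H_t\Phi(a)=\mathbb E\Phi(a+\sqrt tW)$.

On bounded functions of $d$ variables, $H_t$ has norm $(|t|/\operatorname{Re}t)^{d/2}$. The central observation is that smoothed thresholds of $F$ satisfy a much better bound.

**Lemma 3** (Dispersive estimate). *Let $F(y)=\sum_{x\in A}f_{p_x}(y_x)$ for a finite set $A$, and put $S=\sum_{x\in A}\sqrt{p_x}$. Let $\varphi$ be a distribution function whose characteristic function vanishes outside $[-T,T]$. Whenever $\operatorname{Re}t>0$,*
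$$\|H_t(\varphi\circ F)\|_\infty\le\exp\big(CTS\sqrt{|t|}\big).$$

This growth is slow enough to permit extrapolation from a larger noise variance to a smaller one.

**Lemma 4** (Extrapolation in the noise variance). *Let $0<t_0\le t_1$ and $\Gamma\ge1$. Suppose a measurable $\Phi:\mathbb R^d\to[0,1]$ satisfies $\|H_t\Phi\|_\infty\le\exp(\Gamma\sqrt{|t|/t_0})$ for $\operatorname{Re}t>0$. Put $M=6\Gamma+2\log(100/\eta)$, $D=2t_1/t_0$, and*
$$G(y)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}\zeta=D}(H_{\zeta t_0-t_1}\Phi)(y)\,\frac{e^{M(\zeta-1)-3\Gamma(\sqrt\zeta-1)}}{\zeta-1}\,d\zeta.\tag{3}$$
*Then $\|G\|_\infty\le e^{MD}$ and $\|H_{t_1}G-H_{t_0}\Phi\|_\infty\le\eta/50$.*

In our application $M\asymp\ell$. Dividing the noise variance by a factor $D$ then takes $e^{O(\ell D)}$ tasks, which explains the term $(\log n)/\ell$ in (1).

### 4.3 Limits on Every Certificate

The lower bound starts from perturbations that oscillate too quickly to be seen in counts.

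**Lemma 5** (High frequencies are nearly invisible). *Let $\mu>0$, $q_0\ge0$, $r\ge1$ and $\Omega\ge C_2\sqrt{\mu r}$. If a finite signed measure $\nu$ on $\mathbb R$ has Fourier transform zero on $[-\Omega,\Omega]$, then*
$$\Big\|\int\mathrm{Poi}\big(\mu(q_0+a^2)\big)\,d\nu(a)\Big\|\le e^{-r}\|\nu\|.$$

The perturbations we use have polynomial tails, whereas the certificate concerns probabilities as small as $e^{-\ell}$. The next lemma bridges this gap. It combines order $\ell$ blocks, each of which need only behave well with constant probability.

**Lemma 6** (From constant to small tail probabilities). *Suppose $m\ge\ell$, and put $J=\lceil\ell/4\rceil$ and $\tau=500^{-4}$. Consider tasks $Q_\theta$ indexed by $\theta=(\theta_1,\dots,\theta_J)$, Markov kernels $\mathcal K_j$, and two distributions $\rho_j^0,\rho_j^1$ for each $\theta_j$. Assume:*

*(a) One fixed randomized function of independent observations from $\mathcal K_1(\theta_1),\dots,\mathcal K_J(\theta_J)$ has law within total variation distance $e^{-11m}$ of $Q_\theta^{\otimes m}$, for every $\theta$.*

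*(b) $\rho_j^1-\rho_j^0=N_j+R_j$, where $N_j$ has total mass zero, $\|\mathcal K_jN_j\|\le e^{-40\Lambda}$ and $\|R_j\|\le\tau$.*

*(c) For some $\alpha$ and $s>0$, $\mathbf e(Q_\theta)\ge\alpha+s$ almost surely under $\bigotimes_j\rho_j^1$, and $\mathbf e(Q_\theta)\le\alpha$ almost surely under $\bigotimes_j\rho_j^{w_j}$ whenever $\sum_jw_j<J/2$.*

*Then $s^\star\ge s$.*

## 5 SPECIAL CASES

**Finite sample spaces.** Up to constants, the uniform predictor is the hardest to certify.

**Corollary 1.** *Let $|X|=k\ge2$ and $n\ge C_0\delta/\eta^2$. Both $\sup_Ps^\star$ and the value of $s^\star$ at the uniform predictor have order (1), with $\ell=\log(1/\eta)$.*

The case $n=\infty$ covers every margin computed from moments of $\mathcal Q$ of order at most $m$. For the uniform predictor, a small slack $s$ requires moments of order $\sqrt{(k+\ell)\ell}/s$, and this order suffices. By comparison, the variability $\mathcal V$ uses moments of order two.

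For predictors with a nonatomic part, Theorem 1 gives $s^\star\gtrsim p_{\mathrm c}$ regardless of $n$ and $m$. Certifying these requires assumptions on the tasks.

**Distribution shift.** Suppose the data come from $\mathcal Q^S$, and the target task distribution is known only to satisfy $\mathcal Q^T\le\beta\mathcal Q^S$ for a given $\beta\ge1$. The relevant margin is now
$$\alpha^\beta_\delta(\mathcal Q^S)=\sup\{\alpha_\delta(\mathcal Q^T):\mathcal Q^T\le\beta\mathcal Q^S\}.$$
Define the optimal slack as in Definition 2, using these margins.

**Corollary 2.** *If $n\ge C_0\beta\delta/\eta^2$, the optimal slack under shift has order $\min\{1,\varepsilon\}$, with $\varepsilon$ computed using $\ell=\log(\beta/\eta)$. If $n\le\beta\delta/(16\eta^2)$, it is at least $1/2$.*

**A single task.** The theorem also determines the accuracy of classical distance estimation.

**Corollary 3.** *Let $\eta\le1/200$. Consider estimating $\mathrm{d_{TV}}(P,Q)$ from $m$ points of an arbitrary $Q$, with failure probability at most $\eta$. For every $P$ and $m$, the minimax error has order $\min\{1,\varepsilon\}$, where $\varepsilon$ solves (2) with $\Lambda=1$.*

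Unlike the mean squared error result of Jiao et al. (2018, Theorem 4), this requires no relation between $P$ and $m$. It also gives the optimal dependence on confidence.

## 6 DISCUSSION

Multitask data can support epistemic error bounds without any model of how tasks vary. Equation (2) lets the learner calculate, from its predictor and its sampling budget, how tight those bounds can be. Additional tasks multiply the effective sample size by $1+(\log n)/\ell$ until $\log n$ reaches $m$. Beyond that point they improve the slack by at most a constant factor.

**Limitations.** We have not optimized constants or analyzed the cost of evaluating (3) numerically. The slack is specific to the predictor but worst-case over task distributions, so favorable task distributions may admit tighter certificates. Theorem 1 and Proposition 1 locate the minimum number of tasks only up to a constant factor. Other divergences would need their own version of Lemma 3.

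# Appendix

Appendix A describes related problems and the origins of our tools. Appendix B proves the upper bound, the lower bounds and the corollaries, in that order.

## A ADDITIONAL RELATED WORKS

**Related problems.** Hao and Orlitsky (2020) study logarithmic gains in effective sample size for additive functionals of one distribution. Canonne et al. (2022) give instance-dependent bounds for tolerant testing of one distribution, tight up to logarithmic factors. Li et al. (2015) learn an entire task distribution in transportation distance.

The threshold $\sqrt k$ also occurs in quantum estimation of total variation distance at constant accuracy. Bravyi et al. (2011) prove an upper bound, and Bun et al. (2018) a polynomial-degree lower bound up to logarithms. These results are related to our case $n=\infty$, in which the observable quantities are the expectations of polynomials of degree $m$ in $Q$.

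**Techniques.** Approximation paired with indistinguishable priors is the standard approach to nonsmooth functionals (Lepski et al., 1999; Wu and Yang, 2016). Lemma 2 uses deconvolution kernels (Stefanski and Carroll, 1990). Extrapolating in the noise variance is the idea behind the method of Cook and Stefanski (1994), and (3) is a continuation formula of the kind introduced by Carleman (1926).

Lemma 3 uses Duhamel's formula and a van der Corput argument. Lemma 5 uses Bohr's inequality for functions with a spectral gap. The expansion in Lemma 6 is in the spirit of Sherstov (2013), and its last correction is a signed de Finetti representation (see Janson et al., 2016). We prove each of these in the form we need.

## B PROOFS

Write $\widehat\nu(\xi)=\int e^{-i\xi u}d\nu(u)$. Fix a real even Schwartz function $\psi$ with $\widehat\psi=1$ on $[-1,1]$ and $\widehat\psi=0$ outside $[-2,2]$. Put $\psi_\Omega(u)=\Omega\psi(\Omega u)$. Throughout, $\ell\ge\log4>1$.

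We use two standard facts. Cauchy–Schwarz and Plancherel give
$$\|\kappa\|_1\le C(\|\widehat\kappa\|_2+\|\widehat\kappa'\|_2).\tag{4}$$
Also, a $\sigma$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\sigma^2)}$ (Boucheron et al., 2013, Theorem 5.6).

### B.1 Upper Bound

**Proof of Lemma 1.** Draw $N\sim\mathrm{Poi}(m/2)$. Among the first $N$ points of an infinite sample from $Q$, the counts $N_x$ are independent $\mathrm{Poi}(ma_x^2/2)$ variables. These counts are available unless $N>m$, which has probability at most $e^{-m/6}$.

Given the counts, draw the variables $mY_x^2$ independently from $\chi^2_{2N_x+1}$. This is the Poisson mixture representation of the noncentral chi-squared variable $(\sqrt m\,a_x+W_x)^2$. ∎

**Proof of Lemma 2.** Write $\lambda_x=\lambda(p_x)$, and let $A=\{x:p_x>1/(m\lambda_x)\}$. This set is finite because $p\lambda(p)\to0$ as $p\to0$. Outside $A$ we have $b(p_x)=p_x$, so $P(X\setminus A)\le\varepsilon$. Since $\mathbf e(Q)=(P-Q)_+(X)$,
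$$0\le\mathbf e(Q)-\sum_{x\in A}f_{p_x}(a_x)\le\varepsilon.\tag{5}$$
Split $A$ into $A_1=\{x\in A:\lambda_x>2\Lambda\}$ and $A_2=A\setminus A_1$.

*The atoms in $A_1$.* Let $\Omega_x^2=m\lambda_x/64$, and define
$$g_x=\kappa_x*f_{p_x},\qquad\widehat\kappa_x(\xi)=\widehat\psi(\xi/\Omega_x)e^{\xi^2/(2m)}.$$
The function $g_x$ is even, and $\mathbb Eg_x(Y_x)=(\psi_{\Omega_x}*f_{p_x})(a_x)$. As $f_p$ is $2\sqrt p$-Lipschitz, the bias is at most $C\sqrt{p_x}/\Omega_x\le Cb(p_x)$. The total bias of $Z$ is therefore at most $C\varepsilon$.

After rescaling, (4) applies to the transform $\widehat\psi(\xi)e^{\lambda_x\xi^2/128}$. It gives $\|\kappa_x\|_1\le C\lambda_xe^{\lambda_x/32}\le Ce^{\lambda_x/16}$. On $A_1$ we have $\lambda_x<2\log z(p_x)$, and hence $e^{\lambda_x/8}\le C\sqrt{z(p_x)/\lambda_x}$. It follows that
$$\frac1m\sum_{x\in A_1}\operatorname{Lip}(g_x)^2\le\frac Cm\sum_{x\in A_1}p_x\sqrt{\frac{z(p_x)}{\lambda_x}}=\frac{C\varepsilon}{\ell}\sum_{x\in A_1}b(p_x)\le\frac{C\varepsilon^2}{\ell}.$$
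By Gaussian concentration, $Z$ is within $C\varepsilon$ of $\sum_{A_1}f_{p_x}(a_x)$ with probability at least $1-\eta/100$.

*The atoms in $A_2$.* Here $b(p_x)\ge\sqrt{p_x/(2m\Lambda)}$, which proves the first assertion. Moreover,
$$|F(a+\sqrt tW)-F(a)|\le2\sqrt t\sum_{x\in A_2}\sqrt{p_x}\,|W_x|.$$
The sum is $1$-Lipschitz in $W$ and has mean at most $\varepsilon\sqrt{2m\Lambda}$. Also $\sqrt\ell\le\varepsilon\sqrt{m\Lambda}$. So the right side is at most $C\varepsilon\sqrt{m\Lambda t}$ with probability at least $1-\eta/100$. Combining the two estimates with (5) proves the lemma. ∎

**Proof of Lemma 3.**

*Step 1: incomplete Gaussian integrals.* Let $\vartheta$ be a complex quadratic polynomial with leading coefficient $-\varsigma\ne0$ and with $\operatorname{Re}\vartheta\le0$ on $\mathbb R$. We claim that, for every bounded interval $I$,
$$\Big|\int_Ie^{\vartheta(y)}dy\Big|\le5|\varsigma|^{-1/2}.\tag{6}$$
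If $y_0$ is the real part of the zero of $\vartheta'$, then $|\vartheta'(y)|\ge2|\varsigma||y-y_0|$. The part of $I$ within distance $|\varsigma|^{-1/2}$ of $y_0$ contributes at most $2|\varsigma|^{-1/2}$. On each of the at most two remaining intervals, use
$$\int e^\vartheta=\big[e^\vartheta/\vartheta'\big]+\int e^\vartheta\,\vartheta''/(\vartheta')^2.$$
Each contributes at most $\frac32|\varsigma|^{-1/2}$, proving (6).

*Step 2: one coordinate.* For real $\omega$, let $h=e^{i\omega f_p}$ and $v=|\omega|\sqrt{p|t|}$. We show that
$$\|H_th-h\|_\infty\le C(v+v^2)\le e^{C'v}-1.\tag{7}$$
We use $\int\gamma_t=1$ and $|\gamma_t|\le(2\pi|t|)^{-1/2}$.

Suppose first that $|\omega t|>1/4$. The function $h-1$ is supported on $[-\sqrt p,\sqrt p]$. Hence
$$|H_t(h-1)|\le2\sqrt{p/|t|}\le8v,\qquad|h-1|\le|\omega|p\le4v^2,$$
and (7) follows.

Suppose instead that $|\omega t|\le1/4$. The second distributional derivative of $h$ is the finite measure
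$$h''=2i\omega\sqrt p\,(\delta_{\sqrt p}+\delta_{-\sqrt p})-(2i\omega+4\omega^2y^2)\,h(y)\,\mathbf 1_{\{|y|<\sqrt p\}}\,dy.$$
Along the segment from $0$ to $t$, the kernels $\gamma_u$ form an approximate identity as $u\to0$. The heat equation therefore gives $H_th-h=\frac12\int_0^tH_uh''\,du$ along this segment.

The two atoms and the term containing $2i\omega$ have combined norm at most $8|\omega|\sqrt p$. They contribute at most $C|\omega|\sqrt{p/|u|}$ to $|H_uh''|$.

For the remaining term, apply (6) with $\varsigma=i\omega+1/(2u)$, noting that $|\varsigma|\ge1/(4|u|)$. For every real $a$ and bounded interval $I$,
$$\Big|\int_Ie^{-i\omega y^2}\gamma_u(a-y)\,dy\Big|\le4.$$
Integration by parts against $y^2$ on $[-\sqrt p,\sqrt p]$ now bounds the contribution of that term by $C\omega^2p$. Integrating both contributions over $u$ proves (7).

*Step 3: all coordinates.* The function $e^{i\omega F}$ is a product of one-variable functions of modulus one, and $H_t$ acts on each factor separately. Expanding the product and using (7) gives
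$$\|H_te^{i\omega F}-e^{i\omega F}\|_\infty\le e^{C'|\omega|S\sqrt{|t|}}-1.$$
By Fourier inversion,
$$\varphi(u)-\varphi(u')=\frac1{2\pi}\int_{-T}^T\widehat{\varphi'}(\omega)\,\frac{e^{i\omega u}-e^{i\omega u'}}{i\omega}\,d\omega,\qquad|\widehat{\varphi'}|\le1.$$
Since $F$ is bounded and $\gamma_t$ is integrable, Fubini's theorem gives
$$\|H_t(\varphi\circ F)-\varphi\circ F\|_\infty\le\frac1\pi\int_0^T\frac{e^{C'\omega S\sqrt{|t|}}-1}{\omega}\,d\omega\le e^{C'TS\sqrt{|t|}}-1.$$
The last step uses that the integrand is nondecreasing. As $0\le\varphi\le1$, the lemma follows. ∎

**Proof of Lemma 4.** Fix $a$. Put $U(\zeta)=H_{\zeta t_0}\Phi(a)$ and $E(\zeta)=e^{M(\zeta-1)-3\Gamma(\sqrt\zeta-1)}$. Both are holomorphic in the right half-plane. There $\operatorname{Re}\sqrt\zeta\ge\sqrt{|\zeta|/2}$, so
$$e^{\Gamma\sqrt{|\zeta|}}\,|E(\zeta)|\le\exp\big(M(\operatorname{Re}\zeta-1)+3\Gamma-\sqrt{|\zeta|}\big).\tag{8}$$
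This decay justifies Cauchy's formula on the strip $1/2\le\operatorname{Re}\zeta\le D$:
$$U(1)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=D}-\int_{\operatorname{Re}\zeta=1/2}\Big)\frac{U(\zeta)E(\zeta)}{\zeta-1}\,d\zeta.$$
Both lines are oriented upward. Since $\int_{\mathbb R}e^{-\sqrt{|u|}}du=4$, the line $\operatorname{Re}\zeta=1/2$ contributes at most $\frac4\pi e^{3\Gamma-M/2}\le\eta/50$.

On the line $\operatorname{Re}\zeta=D$ we have
$$\operatorname{Re}(\zeta t_0-t_1)=t_1>0,\qquad|\zeta t_0-t_1|\le|\zeta|t_0,\qquad|\zeta-1|\ge1.$$
Thus (8) shows that (3) converges absolutely and that $|G|\le e^{M(D-1)+3\Gamma}\le e^{MD}$. By Fubini's theorem and the semigroup property, $H_{t_1}G(a)$ is the real part of the contribution of this line to $U(1)$. As $U(1)=H_{t_0}\Phi(a)$ is real, the lemma follows. ∎

We also need to convert per-task estimates into a margin.

**Lemma 7.** *Suppose a statistic $\widehat{\mathbf e}$ of one task satisfies $\Pr(|\widehat{\mathbf e}-\mathbf e(Q)|>r)\le\eta/50$ for every $Q$. From at least $C\delta/\eta^2$ tasks one can compute $\widetilde\alpha$ such that $\alpha_\delta\le\widetilde\alpha\le\alpha_{\delta-\eta}+2r$ with probability at least $0.98$.*

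*Proof.* Let $\widetilde\alpha-r$ be the smallest number exceeded by at most a fraction $\delta-\eta/2$ of the observed statistics. Since $\mathcal Q(\mathbf e\ge\alpha_\delta)\ge\delta$,
$$\Pr(\widehat{\mathbf e}\ge\alpha_\delta-r)\ge\delta-\eta/50,\qquad\Pr(\widehat{\mathbf e}>\alpha_{\delta-\eta}+r)\le\delta-\eta+\eta/50.$$
Compare the two counts with binomials having exactly these parameters, and apply Chebyshev's inequality. With probability at least $0.98$, the first empirical frequency is above $\delta-\eta/2$ and the second is below it. These two events give the two inequalities. ∎

**Proof of the upper bound in Theorem 1.**

*Reductions.* If $m\le C\ell$, then $\varepsilon_0\gtrsim1$ and $\widehat\alpha=1$ suffices. So assume $m\ge C\ell$ for a large $C$.

Use only $n'=\min\{n,\lceil e^{m/12}\rceil\}$ tasks, simulating them if $n=\infty$. Then $n'\ge C_0\delta/\eta^2$ and $\log n'\ge L/12$. By Lemma 1, at a cost of $1/100$ in probability, we may assume that we observe $Y$ on $A_1\cup A_2$ exactly for each task.

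Put $t_1=1/m$ and $r_1=r(t_1)=C_1\varepsilon\sqrt\Lambda$. Lemmas 2 and 7, applied to half of the tasks, give a pilot $\widetilde\alpha$ with
$$\alpha_\delta\le\widetilde\alpha\le\alpha_{\delta-\eta}+2r_1\tag{9}$$
with probability at least $0.98$. If $\Lambda$ is below a large universal constant $\Lambda_0$, output $\widetilde\alpha$. Otherwise $L\ge\ell\Lambda/2$, and hence $n'\ge e^{\ell\Lambda/24}$.

*A statistic for each threshold.* Let $K\ge1$ be a constant chosen below, and require $\Lambda_0\ge K$. Put $t_0=K/(m\Lambda)\le t_1$ and $r_0=r(t_0)=C_1\sqrt K\,\varepsilon$.

Let $\varphi$ be the distribution function of the density proportional to $(\sin(3u/r_0)/u)^{2j}$. Its mass outside $[-r_0,r_0]$ is at most $C\sqrt j\,9^{-j}$. Choose an integer $j\asymp\ell$ for which this is at most $\eta/50$. The characteristic function vanishes outside $[-T,T]$, where $T=6j/r_0$.

For a threshold $\alpha$ and a fixed value of $Z$, consider $\Phi(y)=\varphi(F(y)+Z-\alpha)$. Lemma 2 gives $TS\sqrt{t_0}\le C\ell$, with $C$ independent of $K$. By Lemma 3, we may apply Lemma 4 with $\Gamma=C\ell$. Then $M\le C_3\ell$, with $C_3$ also independent of $K$. Choose $K=200C_3$.

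The resulting function $G$ is even in each coordinate. Let $G_\alpha$ be its value at $(Y_x)_{x\in A_2}$. Given $Q$, these coordinates are independent of $Z$. Lemma 4 therefore gives
$$|G_\alpha|\le e^{\ell\Lambda/100},\qquad\big|\mathbb E[G_\alpha\mid Q]-\mathbb E[\varphi(\widehat{\mathbf e}_{t_0}-\alpha)\mid Q]\big|\le\eta/50.$$
Combining this with Lemma 2 and the tail bound for $\varphi$ yields
$$\mathcal Q(\mathbf e>\alpha+2r_0)-\frac\eta{10}\le\mathbb EG_\alpha\le\mathcal Q(\mathbf e>\alpha-2r_0)+\frac\eta{10}.\tag{10}$$

*The certificate.* Consider the thresholds $\widetilde\alpha-ir_0$ for $i=0,\dots,\lceil2r_1/r_0\rceil$. There are at most $2\sqrt\Lambda+2$ of them. For each threshold $\alpha$, average $G_\alpha$ over the second half of the tasks. By Chebyshev's inequality, conditionally on the pilot, all averages are within $\eta/10$ of their means except with probability
$$C\sqrt\Lambda\,\exp\big(2\ell+\ell\Lambda/50-\ell\Lambda/24\big).$$
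This is at most $1/100$ when $\Lambda_0$ is large.

Accept $\alpha$ if its average is at most $\delta-\eta/2$. Let $\widehat\alpha$ be the minimum of $\widetilde\alpha$ and the numbers $\alpha+2r_0$ over accepted $\alpha$.

Suppose (9) holds and all averages are accurate. By (10), every accepted threshold has $\mathcal Q(\mathbf e>\alpha+2r_0)\le\delta$. Hence $\widehat\alpha\ge\alpha_\delta$.

Also by (10), every threshold $\alpha\ge\alpha_{\delta-\eta}+2r_0$ is accepted. By (9), either $\widetilde\alpha\le\alpha_{\delta-\eta}+2r_0$, or some threshold lies in $[\alpha_{\delta-\eta}+2r_0,\alpha_{\delta-\eta}+3r_0]$. In both cases $\widehat\alpha\le\alpha_{\delta-\eta}+5r_0$. The total failure probability is at most $0.04$, and $5r_0\lesssim\varepsilon$. ∎

### B.2 Lower Bounds

We use the following two-point argument. Suppose that
$$\mathcal Q_0(\mathbf e>\alpha)\le\delta-\eta,\qquad\mathcal Q_1(\mathbf e\ge\alpha+s)>\delta.\tag{11}$$
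A certificate with slack below $s$ has $\widehat\alpha<\alpha+s$ with probability at least $9/10$ under $\mathcal Q_0$, and with probability at most $1/10$ under $\mathcal Q_1$. So if the two laws of the data are at total variation distance below $4/5$, then $s^\star\ge s$.

Fix a point $x_0$ with $P(\{x_0\})\le1/2$.

**Proof of Proposition 1.** Let each task be either $P$ or the point mass at $x_0$. Give the latter probability $\delta-\eta$ under $\mathcal Q_0$ and $\delta+\eta$ under $\mathcal Q_1$. Then (11) holds with $\alpha=0$ and $s=1/2$. Even if the tasks are revealed, the Kullback–Leibler divergence between the data laws is at most $16n\eta^2/\delta\le1$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 5.** For $g:\mathbb N_0\to[-1,1]$, let $G(a)$ be the mean of $g$ under $\mathrm{Poi}(\mu(q_0+a^2))$. The Poisson series extends $G$ to an entire function, with
$$|G(a)|\le\exp\big(\mu|q_0+a^2|-\mu\operatorname{Re}(q_0+a^2)\big)\le e^{2\mu(\operatorname{Im}a)^2}.$$
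Let $d=\lceil r\rceil$. Cauchy's estimate on circles of radius $\sqrt{d/\mu}$ gives $|G^{(d)}|\le(e^2\sqrt{\mu d})^d$ on $\mathbb R$.

By (4) and scaling, there is a function $\kappa$ with $\|\kappa\|_1\le C/\Omega$ and $\widehat\kappa(\xi)=1/(i\xi)$ for $|\xi|\ge\Omega$. Comparing Fourier transforms shows that $\nu$ is the $d$th distributional derivative of $\kappa^{*d}*\nu$. Since $G$ and all its derivatives are bounded on $\mathbb R$, we may integrate by parts:
$$\Big|\int G\,d\nu\Big|\le\big(Ce^2\sqrt{\mu d}/\Omega\big)^d\|\nu\|\le e^{-r}\|\nu\|,$$
provided $C_2$ is large. Take the supremum over $g$. ∎

**Proof of Lemma 6.** Note that $\ell/4\le J\le\ell\le m$, and that $m\ge2$.

*Step 1: a signed measure.* Expand
$$\bigotimes_j\rho_j^1=\bigotimes_j(\rho_j^0+N_j+R_j)=\sigma_{\rm low}+\sigma+\sigma_{\rm err}.$$
Here $\sigma_{\rm low}$ collects the terms with fewer than $J/2$ factors of type $N$ or $R$. Of the remaining terms, $\sigma$ collects those with at least $J/4$ factors of type $N$. Every term of $\sigma_{\rm err}$ then has more than $J/4$ factors of type $R$.

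Recombining $N_j+R_j$ gives
$$\sigma_{\rm low}=\sum_{|I|<J/2}\ \bigotimes_{j\in I}(\rho_j^1-\rho_j^0)\otimes\bigotimes_{j\notin I}\rho_j^0.$$
By (c), this measure is concentrated on $\{\mathbf e\le\alpha\}$. Its norm is at most $3^J-2^J$. Since $\|N_j\|\le3$,
$$\|\sigma_{\rm err}\|\le5^J\tau^{J/4}\le1/100.$$
Thus $\|\sigma\|\le3^J$. The measure $\sigma$ has total mass zero, because each of its terms has a factor $N_j$.

By (b), applying the product kernel to $\sigma$ gives a measure of norm at most $3^Je^{-10\Lambda J}$. Using (a) and $\Lambda J\ge J+L/4$,
$$\Big\|\int Q_\theta^{\otimes m}\,d\sigma\Big\|\le3^Je^{-10\Lambda J}+2\cdot3^Je^{-11m}\le e^{-2L}/100.\tag{12}$$
From now on, identify these measures with their images under $\theta\mapsto Q_\theta$.

*Step 2: exact matching when $L=m$.* By polarization, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_m}$ equals
$$\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\frac{|I|^m}{m!}\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big)^{\otimes m}.$$
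The absolute values of the coefficients sum to at most $(2e)^m\le e^{2m}$. Integrate this identity against the symmetric measure in (12). This gives a signed measure $\sigma'$ on tasks with $\|\sigma'\|\le1/100$ and $\int Q^{\otimes m}d\sigma'=\int Q^{\otimes m}d\sigma$.

When $L=m$, replace $\sigma$ by $\sigma-\sigma'$ and $\sigma_{\rm err}$ by $\sigma_{\rm err}+\sigma'$. The left side of (12) becomes zero. In all cases, $\sigma$ has total mass zero, $\|\sigma_{\rm err}\|\le1/50$ and $\|\sigma\|\le3^J$.

*Step 3: two task distributions.* The Jordan decomposition of $\sigma$ satisfies
$$\sigma_+(\mathbf e\ge\alpha+s)\ge0.98,\qquad\sigma_-(\mathbf e>\alpha)\le0.02.$$
Start from the measures $2\eta\sigma_+$ and $2\eta\sigma_-$, which have equal mass. Add to each a mass $\delta-3\eta/2$ at the same task with $\mathbf e\ge\alpha+s$. Their common mass is now at most $\delta+(3^J-3/2)\eta$. This is at most one: for $J=1$ use $\eta\le1/4$, and for $J\ge2$ use $\ell>4$ and $J\le1+\ell/4$.

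Place the remaining mass at the task $P$, and call the results $\mathcal Q_1$ and $\mathcal Q_0$. They satisfy (11), and $\mathcal Q_1-\mathcal Q_0=2\eta\sigma$. If $L=m$, their data laws coincide. Otherwise $L=\log n$, and by (12) their data laws are at distance at most $ne^{-2L}/100<4/5$. ∎

**Proof of the lower bound in Theorem 1.** The optimal slack is nonincreasing in $m$, and $\varepsilon_0\ge1/\sqrt6$ at $m=\lceil\ell\rceil$. It therefore suffices to prove $s^\star\gtrsim\varepsilon$ when $m\ge\ell$. We apply Lemma 6 twice.

In both applications, $Q_\theta$ is the normalization of a measure $\widetilde Q_\theta$ of mass at least $1/2$. The observations will let us simulate a Poisson process with intensity $40m\widetilde Q_\theta$. This process has fewer than $m$ points with probability at most
$$\exp\big(m-20m(1-e^{-1})\big)\le e^{-11m}.$$
Otherwise, its first $m$ points in random order have law $Q_\theta^{\otimes m}$. This will verify (a).

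*Part 1: $s^\star\gtrsim\varepsilon_0$.* For $\theta\in\mathbb R^J$, let $\widetilde Q_\theta=P+|\theta|^2\delta_{x_0}$. Then
$$\mathbf e(Q_\theta)=\big(1-P(\{x_0\})\big)\frac{|\theta|^2}{1+|\theta|^2}.$$
Let $\mathcal K_j(\theta_j)=\mathrm{Poi}(40m\theta_j^2)$. Place all observed points at $x_0$, and add an independent Poisson process with intensity $40mP$. This gives (a).

Take $\Omega=C\sqrt{m\Lambda}$, large enough for Lemma 5 with $\mu=40m$ and $r=42\Lambda$. Let $\rho_j^0$ and $\rho_j^1$ be the point masses at $J^{-1/2}$ and $J^{-1/2}+d$, where $d=c/\Omega$. Put
$$R_j=\psi_\Omega*(\rho_j^1-\rho_j^0),\qquad N_j=\rho_j^1-\rho_j^0-R_j.$$
For small $c$, we have $\|R_j\|\le d\Omega\|\psi'\|_1\le\tau$ and $d\le J^{-1/2}$. The transform of $N_j$ vanishes on $[-\Omega,\Omega]$. So $N_j$ has mass zero, and $\|\mathcal K_jN_j\|\le3e^{-42\Lambda}$. This gives (b).

Under $\bigotimes_j\rho_j^{w_j}$,
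$$|\theta|^2=1+(2dJ^{-1/2}+d^2)\sum_jw_j\in[1,4].$$
On this range, $\mathbf e(Q_\theta)$ increases with $|\theta|^2$ at rate at least $1/50$. Hence (c) holds with $s=d\sqrt J/50\gtrsim\varepsilon_0$.

*Part 2: the remaining terms of (2).* Let $\gamma\le1/4$ be a small universal constant, chosen below. By Part 1, we may assume $\varepsilon_0^2\le\gamma\varepsilon^2/8$.

**Blocks.** Since $\sum_xb(p_x)^2\le1/(m\Lambda)$, the atoms with $b(p_x)>\gamma\varepsilon/\ell$ contribute at most $\varepsilon_0^2/(\gamma\varepsilon)\le\varepsilon/8$ to (2). Regard each other atom as a cell. Cut the nonatomic part into cells whose masses $p$ are so small that $b(p)=p\le\gamma\varepsilon/\ell$.

Because $\varepsilon-\varepsilon_0-\varepsilon/8>\varepsilon/2$, we can select finitely many cells, with masses $p_i$ and weights $b_i=b(p_i)$, such that $\sum_ib_i\ge\varepsilon/2$. Put $B=\varepsilon/(4J)$. Then $b_i\le4\gamma B\le B$ and $B\le\varepsilon/\ell$. Greedily form $J$ disjoint blocks of cells, each of total weight in $[B,2B]$.

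**Two densities.** Let $h(u)$ be the probability density proportional to $(\sin(u/6)/u)^6$. It has a finite fourth moment, and $\widehat h$ is nonnegative and supported on $[-1,1]$. Define
$$h_0(u)=h(u)(1+\cos2u),\qquad h_1(u)=h(u)(1-\cos2u).$$
The transform of $h(u)\cos2u$ is nonnegative, not identically zero, and vanishes on $[-1,1]$. So $h_0$ and $h_1$ are even probability densities with a common variance $v$. The identity $|u|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi u)\xi^{-2}d\xi$ shows that
$$\int|u|\,(h_1-h_0)\,du=4c_1$$
for a universal $c_1>0$.

**Perturbing a cell.** Write $\lambda_i=\lambda(p_i)$. For a large constant $C_4$, put
$$\Omega_i=C_4\sqrt{p_i}/b_i=C_4\max\big\{p_i^{-1/2},\sqrt{m\lambda_i}\big\},$$
and define
$$q_i(u)=p_i+\frac{\sqrt{p_i}\,u}{\Omega_i}+\frac{u^2-v}{\Omega_i^2}=\Big(\frac{3p_i}4-\frac v{\Omega_i^2}\Big)+\Big(\frac{\sqrt{p_i}}2+\frac u{\Omega_i}\Big)^2.\tag{13}$$
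If $C_4^2\ge4v$, the first bracket is at least $p_i/2$. Also $\sqrt{p_i}/\Omega_i=b_i/C_4$ and $\Omega_i^{-2}\le b_i/C_4^2$. Under either density, therefore,
$$\mathbb Eq_i=p_i,\qquad\mathbb E(q_i-p_i)^2\le C(b_i/C_4)^2.$$
For large $C_4$, the two densities also satisfy
$$\mathbb E_{h_1}(p_i-q_i)_+-\mathbb E_{h_0}(p_i-q_i)_+\ge\frac{b_i}{C_4}\Big(2c_1-\frac{4v}{C_4}\Big)\ge\frac{c_1b_i}{C_4}.\tag{14}$$

Let $\theta_j$ consist of one coordinate $u_i$ for each cell of block $j$. Obtain $\widetilde Q_\theta$ by multiplying $P$ by $q_i(u_i)/p_i$ on each such cell and leaving it unchanged elsewhere. Let $\mathcal K_j$ output independent $\mathrm{Poi}(40mq_i)$ counts for the cells of block $j$. The locations within cells, and the points outside the blocks, can be simulated from $P$. This gives (a).

**Indistinguishability.** Let $\Pi_j^w$ make the coordinates of $\theta_j$ independent with density $h_w$, and put $N_j=\Pi_j^1-\Pi_j^0$. Under the map $u\mapsto\sqrt{p_i}/2+u/\Omega_i$, the image of $(h_1-h_0)\,du$ has transform zero on $[-\Omega_i,\Omega_i]$. For large $C_4$, Lemma 5 applies to (13) with $r=43\lambda_i$. Changing one coordinate at a time gives
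$$\|\mathcal K_jN_j\|\le2e^{-42\Lambda}\sum_{i\in\text{block }j}e^{-\lambda_i}.$$

We claim that $e^{-\lambda_i}\le\sqrt2\,\ell b_i/\varepsilon$. Note that $z(p_i)\le e^{\lambda_i}$. There are two cases.

- If $b_i=\sqrt{p_i/(m\lambda_i)}$, then $\ell b_i/\varepsilon=(z(p_i)\lambda_i)^{-1/2}\ge e^{-\lambda_i}$.
- If $b_i=p_i$, then $\ell b_i/\varepsilon=m\varepsilon/(\ell z(p_i))$. Since $\Lambda\le2m/\ell$, we have $\varepsilon\ge\varepsilon_0\ge\ell/(\sqrt2m)$, and the claim follows.

A block has weight at most $2\varepsilon/\ell$. Hence $\|\mathcal K_jN_j\|\le4\sqrt2\,e^{-42\Lambda}\le e^{-40\Lambda}$.

**Separation.** Put $\Delta=c_1B/C_4$, and define
$$E_j=\sum_{i\in\text{block }j}(p_i-q_i)_+,\qquad M_j=\sum_{i\in\text{block }j}(q_i-p_i).$$
Under either $\Pi_j^w$, the mean of $M_j$ is zero, and both variables have variance at most $C\sum_i(b_i/C_4)^2\le C\gamma\Delta^2$. Choose $\gamma$ so small that, with probability at least $1-\tau/4$, both lie within $\Delta/20$ of their means.

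Let $\rho_j^w$ be $\Pi_j^w$ conditioned on this event. Then $\|\rho_j^w-\Pi_j^w\|\le\tau/2$. Thus $R_j=\rho_j^1-\rho_j^0-N_j$ has norm at most $\tau$, which completes (b).

Finally, $(P-\widetilde Q_\theta)_+(X)=\sum_jE_j$ and $\|Q_\theta-\widetilde Q_\theta\|=|\sum_jM_j|$. Under $\bigotimes_j\rho_j^{w_j}$, it follows that almost surely
$$\Big|\mathbf e(Q_\theta)-\sum_j\mathbb E_{\Pi_j^{w_j}}E_j\Big|\le J\Delta/10.$$
By (14), changing $w_j$ from one to zero lowers the sum of means by at least $\Delta$. So (c) holds with $s=J\Delta/2-J\Delta/5\gtrsim\varepsilon$. Lemma 6 completes the proof. ∎

### B.3 Special Cases

**Proof of Corollary 1.** Put $\varrho=k/\ell$ and $\Lambda'=\Lambda+\log_+\varrho$. We first show that both quantities have order
$$\min\Big\{1,\sqrt{(k+\ell)/(m\Lambda')}\Big\}.\tag{15}$$
If $\varrho\le1$, Cauchy–Schwarz gives $\varepsilon_0\le\varepsilon\le2\varepsilon_0$ for every $P$, which proves (15).

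Suppose $\varrho>1$, and put $\varepsilon_1=\sqrt{k/(m\Lambda')}$. Then $\varepsilon_0\le\varepsilon_1$, because $\Lambda'/\Lambda\le1+\log\varrho\le\varrho$. Evaluate the right side of (2) at $\varepsilon_1$.

- If $\Lambda\ge\log\varrho$, the sum over atoms is at most $\sqrt{k/(m\Lambda)}\le\sqrt2\varepsilon_1$.
- Otherwise $\Lambda'\le2\log\varrho$. At most $k/\sqrt\varrho$ atoms have mass above $\sqrt\varrho/k$, and they contribute at most $\sqrt{k/(m\sqrt\varrho)}\le\sqrt2\varepsilon_1$. Every other atom has $z(p_x)\ge\varrho^{3/2}/\Lambda'\ge\sqrt\varrho$, so $\lambda(p_x)\ge\Lambda'/2$. These atoms contribute at most $\sqrt2\varepsilon_1$.

By monotonicity of the right side of (2), $\varepsilon\le4\varepsilon_1$ for every $P$.

For uniform $P$, either $\varepsilon\ge\varepsilon_1$ or $z(1/k)\le\varrho^2$. In the second case $\lambda(1/k)\le2\Lambda'$, so $\varepsilon\ge kb(1/k)\ge\min\{1,\varepsilon_1/\sqrt2\}$. This proves (15).

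Expression (15) is the larger of its values at $L=\log n$ and at $L=m$. The first gives the second summand of (1). The second has order $\min\{1,\sqrt{(k+\ell)\ell}/m\}$. Indeed, $\Lambda'\asymp m/\ell$ when $m\ge\sqrt{(k+\ell)\ell}$, and both expressions have order one otherwise. ∎

**Proof of Corollary 2.** For any event $E$, the maximum of $\mathcal Q^T(E)$ over $\mathcal Q^T\le\beta\mathcal Q^S$ is $\min\{1,\beta\mathcal Q^S(E)\}$. Hence $\alpha_\delta^\beta(\mathcal Q^S)=\alpha_{\delta/\beta}(\mathcal Q^S)$. Apply Theorem 1 and Proposition 1 with $(\delta/\beta,\eta/\beta)$. ∎

**Proof of Corollary 3.** The upper bound is trivial if $m\le C\ell$. Otherwise it follows from Lemmas 1 and 2 with $\Lambda=1$ and $t=1/m$.

Conversely, suppose an estimator has error at most $r$ with failure probability at most $\eta$. Put $\eta'=50\eta$, $\delta'=100\eta$ and $n=\lceil C\delta'/\eta'^2\rceil$. Lemma 7 gives $s^\star(P;n,m,\delta',\eta')\le2r$.

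For these parameters, $\log(1/\eta')\asymp\ell$ and $\Lambda\asymp1$. Changing $\ell$ and $\Lambda$ by constant factors changes $\varepsilon_0$ and every $\lambda(p)$ by at most constant factors. By monotonicity, the solution of (2) also changes by at most a constant factor. Theorem 1 now gives $r\gtrsim\min\{1,\varepsilon\}$. ∎
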